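\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\JJ}{\mathcal J}
\newcommand{\TT}{\mathcal T}
\newcommand{\EE}{\mathcal E}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\vs}{\varsigma}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\sc Phase Transitions in CRRA Investment\\[2pt] under Size--Dependent Risk Constraints}

\medskip Claude. Autonomous unpublished manuscript

\bigskip {\bf Abstract}
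\end{center}

We study an investor with constant relative risk aversion $\gamma\ne1$ whose continuously re--evaluated risk is subject to a limit that tightens as a power of her wealth. A fixed cash limit on Value at Risk is the main example. Wealth and losses are measured in units of the bond. The limit takes effect at $K$ times the initial capital, and the horizon $T$ grows with $(\log K)/T\to c>0$. The market may be incomplete and non--Markovian. Its Sharpe ratio is bounded above and away from zero, and its unconstrained values satisfy a G\"artner--Ellis condition.

For all but at most two values of $c$, we show that until the limit is reached the investor imitates, in a sense that depends on $c$, an unconstrained investor with an explicit \emph{effective} risk aversion. In mixing factor markets this is also the limiting risk aversion of her indirect utility. For $\gamma<1$ there are three phases. For $\gamma>1$ the effective risk aversion jumps from $\gamma$ to one. In the Black--Scholes market we resolve the jump: it occurs in a window of bounded width, within which wealth is split in explicit proportions between a Merton fund and a Kelly fund. Beyond the jump, the limit multiplies the initial exposure by $\gamma$.

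\medskip
\noindent{\bf JEL classification:} G11, G28.\\
{\bf Mathematics Subject Classification (2020):} 91G10, 91G70, 93E20, 60F10.\\
{\bf Keywords:} CRRA preferences, dynamic risk constraints, fund separation, too big to fail, turnpike.

\section{Introduction}

This paper asks how a risk limit that applies only to large institutions affects one that is still small. Prices are It\^o processes, the market may be incomplete, and the institution maximizes the expected power utility of terminal wealth.

A limit stated as a percentage of wealth preserves the scaling of the problem. Moreno--Bromberg, Pirvu and R\'eveillac \cite{MPR} use this to describe the optimal strategy by a quadratic BSDE. They remark that a limit stated in cash bears more heavily on larger institutions, and so might serve against the too--big--to--fail problem. They leave its effects open. Such a limit destroys both the scaling and the convexity of the problem, and the investor plans for it long before it binds.

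\medskip
{\bf Existing Research:}
Basak and Shapiro \cite{BS} showed that a Value at Risk (VaR) constraint on terminal wealth can increase risk. Cuoco, He and Isaenko \cite{CHI} re--evaluate VaR continuously in the Black--Scholes market. They report that exposure is then always below its unconstrained level. Distortions due to random coefficients are studied in \cite{LTV}. Pirvu and \v Zitkovi\'c \cite{PZ} treat cash limits in incomplete markets for the criterion of long--run growth. Tian and Zhu \cite{TZ} solve discounted infinite--horizon problems with a cap on the stock position and constant coefficients.

The closest precursor of our results is due to Grossman and Vila \cite{GV}. They found, with constant coefficients, that a leverage constraint changes the proportion held in stock even where it does not bind. We also draw on three other ideas. The growth--optimal (Kelly) portfolio is the fastest way to a distant goal \cite{Br,KP}. Maximizing the chance of beating a target growth rate is dual to a power utility problem whose exponent is set by the target \cite{Ph,St}. Finally, turnpike theorems in incomplete markets are naturally stated under utility--weighted probabilities \cite{GKRX}.

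\medskip
{\bf Our Contribution:}
We determine when a remote limit starts to matter and what it does then. Let the utility be $x^p/p$, with $\gamma=1-p$, and let all amounts be discounted. The limit takes effect at $K$ times the initial capital, and $(\log K)/T\to c\in(0,\infty)$. Write $\Lambda(q)/q$ for the growth rate of the unconstrained certainty equivalent with exponent $q$. We assume that $\Lambda$ exists and is differentiable, and that the Sharpe ratio is bounded above and away from zero. The \emph{effective exponent} $q$ is given by the following table.
\begin{equation}\label{table}
\begin{array}{l|c|c|c}
\text{phase}&p<0&0<p<1&\text{effective exponent}\\ \hline
\text{Merton}&c>\Lambda(p)/p&c>\Lambda'(p)&q=p\\
\text{intermediate}&\text{absent}&\Lambda'(0)<c<\Lambda'(p)&q\in(0,p),\ \Lambda'(q)=c\\
\text{Kelly}&c<\Lambda(p)/p&c<\Lambda'(0)&q=0
\end{array}
\end{equation}

Theorem \ref{th:phase} shows that, until the limit is reached, the investor follows the unconstrained strategy for the exponent $q$, including its hedging demand. The mode of convergence depends on the phase. In the first two it refers to a utility--weighted probability, and in the second it is a time average. Theorem \ref{th:value} shows that in mixing factor markets the indirect utility becomes CRRA with exponent $q$. The table does not depend on the risk measure, nor on the power at which the limit tightens.

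In the Black--Scholes market the portfolios converge from time zero, under the physical probability, in all phases (Theorem \ref{th:BS}). There the transition is continuous if $\gamma<1$. If $\gamma>1$ it is a jump. Theorem \ref{th:three} locates the jump up to a bounded error in $\log K$ and computes its profile, which is a three--fund separation.

The reason for the jump is that wealth grows only polynomially above the limit. Utility then has two parts. One comes from rare scenarios in which the investor stays poor, and decays exponentially in $T$. The other is nearly linear in the time needed to reach the limit. The first calls for the Merton portfolio and the second for the Kelly portfolio, and the exponential decay makes the changeover abrupt. Past it, a cautious institution takes more risk, and becomes large sooner, than it would without regulation (Corollary \ref{co:risk}). In particular, the comparison reported in \cite{CHI} does not hold at all horizons.

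\medskip
Section \ref{sec:model} describes the model, and Section \ref{sec:analysis} establishes the phase diagram. Section \ref{sec:BS} treats constant coefficients and the critical window. Section \ref{sec:ex} draws the consequences for VaR limits. The estimates for trading above the limit are proved in the appendix.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{The financial market}
Let $W$ be the coordinate process on $m$--dimensional Wiener space, with augmented filtration $(\FF_t)_{t\ge0}$. We write $\E_\vs$ for expectation given $\FF_\vs$, and $\EE$ for the stochastic exponential. The bond is the unit of account. There are $n\le m$ stocks with returns $\mu_t\,dt+\sigma_t\,dW_t$, where $\mu,\sigma$ are predictable and $\sigma$ has independent rows. Put $\theta=\sigma'(\sigma\sigma')^{-1}\mu$.

\begin{assumption}\label{as:theta}
There are constants with $0<\underline\theta\le|\theta_t|\le\overline\theta$.
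\end{assumption}

\subsection{Trading strategies and wealth}
Predictable portfolio proportions $\pi$ give the \emph{exposure} $v=\sigma'\pi$, which we require to be locally square integrable almost surely. A \emph{wealth process} is a process
\[
X=X_0\,\EE\Big(\int_0^\cdot v\cdot(\theta\,dt+dW)\Big),\qquad X_0>0 .
\]
Sums of wealth processes and stopped wealth processes are wealth processes. The \emph{Kelly portfolio} $N$ has $N_0=1$ and $v=\theta$. Every ratio $X/N$ is a positive local martingale.

Let $U_q(z)=z^q/q$ and $U_0=\log$. For $0\ne q<1$ let $\CE_q(T)$ be the supremum of $(\E X_T^q)^{1/q}$ over wealth processes with $X_0=1$. It is finite because $\theta$ is bounded. By the duality theorem of \cite{KS}, it is attained by a unique wealth process $M^{(q)}$, with exposure $v^{(q)}$ say. Moreover, every ratio $\Xi=X/(X_0M^{(q)})$ is a supermartingale under the \emph{myopic probability}
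\[
d\PP^{(q)}=\big(M_T^{(q)}/\CE_q(T)\big)^q\,d\PP
\]
(see also \cite{GKRX}). These objects depend on $T$. Writing $\Xi$ as a stochastic exponential times a decreasing process gives
\begin{equation}\label{super}
\E^{(q)}\Big[\Xi_T^r\exp\Big(\frac{r(1-r)}2\int_0^T|v-v^{(q)}|^2dt\Big)\Big]\le1,\qquad0<r<1 .
\end{equation}

\begin{assumption}\label{as:GE}
The limit $\Lambda(q)=\lim_{T\to\infty}\frac qT\log\CE_q(T)$ exists for $0\ne q<1$. With $\Lambda(0)=0$, it is differentiable on $(-\infty,1)$.
\end{assumption}

This is a G\"artner--Ellis hypothesis of the kind used in \cite{Ph}. Put $g=\Lambda'(0)$. The ratio $\Lambda(q)/q$ is nondecreasing, and $g\ge\underline\theta^2/2$. On $[0,1)$ the function $\Lambda$ is convex, as a limit of suprema of convex functions. Hence the equation $\Lambda'(q)=c$ in \eqref{table} has a root, and we may use any root.

\subsection{The risk constraints}
As in \cite{CHI,MPR}, risk is computed from the return over a window of length $\tau$, with proportions and coefficients frozen at their current values. We take the risk per unit of wealth to be
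\[
f_t(v)=1-\exp\big(\kappa\,v\cdot\theta_t-\psi(|v|)\big).
\]

\begin{assumption}\label{as:risk}
We have $\kappa\ge0$, and $\psi\in C^2[0,\infty)$ is convex with $\psi(0)=0$ and $\psi'(0)>\kappa\overline\theta$.
\end{assumption}

Let $\mathcal N$ be the normal distribution function and $\mathcal N(-z_\alpha)=\alpha$. VaR at level $\alpha$ has $\kappa=\tau$ and $\psi(s)=z_\alpha s\sqrt\tau+s^2\tau/2$. Tail VaR has $\kappa=\tau$ and $\psi(s)=-\log(\mathcal N(-z_\alpha-s\sqrt\tau)/\alpha)$. Limited Expected Loss has the latter $\psi$ and $\kappa=0$. All three satisfy the assumption if $z_\alpha>\overline\theta\sqrt\tau$.

Fix $\beta\in(0,1]$. An investor with initial capital one must satisfy $f_t(v_t)\le(K/X_t)^\beta$. The case $\beta=1$ is the cash limit $X_tf_t(v_t)\le K$. From now on we divide wealth by $K$, so that the initial capital is $x=1/K$. A wealth process is \emph{acceptable} if
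\begin{equation}\label{limit}
f_t(v_t)\le X_t^{-\beta}\qquad dt\otimes d\PP\text{--a.e.}
\end{equation}
Holding the bond is always acceptable. Since $f_t<1$, the constraint is void while $X_t\le1$. We write $H(X)$ for the first time at which $X\ge1$, with $\inf\emptyset=\infty$. Trading far above this level is described by
\[
u_t^*=\frac{\theta_t/|\theta_t|}{\psi'(0)-\kappa|\theta_t|},\qquad\lambda_t=u_t^*\cdot\theta_t,\qquad Y=\int_0^\cdot u^*\cdot(\theta\,dt+dW).
\]

Assumptions \ref{as:theta}--\ref{as:risk} are always in force. The next one is used only where stated.

\begin{assumption}[Mixing factor market]\label{as:factor}
\emph{(a)} We have $W=(W^1,W^2)$, where $W^2$ may be absent, and $\mu=\sigma\nu$ for a bounded process $\nu=(\nu^1,0)$. The processes $\mu,\sigma,\nu$ are predictable for the filtration of $W^2$.

\emph{(b)} There is a constant $\bar\lambda$ such that both $\phi=\frac12|\theta|^2-g$ and $\phi=\lambda-\bar\lambda$ satisfy $\|\int_t^{t'}\phi\|_{L^j}\le C_j\sqrt{t'-t}$ for all $t<t'$ and $j<\infty$.
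\end{assumption}

Constant coefficients satisfy Assumptions \ref{as:GE} and \ref{as:factor}. The typical incomplete example for Assumption \ref{as:factor} is a stock whose coefficients are functions of an imperfectly correlated Ornstein--Uhlenbeck factor.

\subsection{The optimization problem}
Fix $0\ne p<1$, and put $U=U_p$ and $\gamma=1-p$. Let $V(T,z)$ be the supremum of $\E U(X_T)$ over acceptable $X$ with $X_0=z$. It is nondecreasing in $z$: a richer investor can hold the bond until a poorer one catches up, and then copy her. Unless stated otherwise, limits are taken as
\[
T\to\infty,\qquad x=1/K,\qquad(\log K)/T\to c\in(0,\infty).
\]

\begin{definition}
A family of acceptable wealth processes $X$, one for each $T$, is \emph{nearly optimal} if $X_0=x$ and $\E U(X_T)\ge V(T,x)-o(|V(T,x)|/T)$.
\end{definition}

Such families always exist, and exact optimizers form one whenever they exist. Below, $C$ and $\delta$ denote positive constants that do not depend on $T$ and may change from line to line. Estimates are asserted for large $T$.

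\begin{remark}
Losses and the limit are measured against the bond, which corresponds to a zero interest rate in \cite{MPR}. If positive interest may be offset against projected losses, the constraint sets do not shrink to a point as wealth grows \cite{PZ}. We do not treat that case.
\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{The phase diagram}

\begin{theorem}\label{th:phase}
Let Assumptions \ref{as:theta}--\ref{as:risk} hold. Let $X$ be nearly optimal, with exposure $v$ and $H=H(X)$, and let the phases and $q$ be as in \eqref{table}.
\begin{itemize}
\item[(a)] In the Merton phase, $\int_0^T|v-v^{(p)}|^2dt\to0$ in $\PP^{(p)}$--probability.
\item[(b)] In the intermediate phase, put $d\PP^*=X_T^p\,d\PP/\E X_T^p$. In $\PP^*$--probability,
\[
\frac{H\wedge T}T\to1\qquad\text{and}\qquad\frac1T\int_0^{H\wedge T}|v-v^{(q)}|^2dt\to0 .
\]
\item[(c)] In the Kelly phase, $H/T\to c/g$ in $\PP$--probability, and
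\begin{equation}\label{kelly}
\E\min\Big\{T,\ |H-H(xN)|+\int_0^{H\wedge T}|v-\theta|^2dt\Big\}\le C\log T .
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:value}
Let Assumption \ref{as:factor} hold as well.
\begin{itemize}
\item[(a)] In each phase of \eqref{table}, and for every $z>0$,
\[
\frac{V(T,zx)-V(T,x)}{V(T,2x)-V(T,x)}\longrightarrow\frac{U_q(z)-U_q(1)}{U_q(2)-U_q(1)} .
\]
\item[(b)] In the Kelly phase, every nearly optimal family satisfies $\int_0^{a_0T}|v-\theta|^2dt\to0$ in $\PP$--probability, for each $0<a_0<c/g$.
\end{itemize}
\end{theorem}

We first collect the tools, and then prove both theorems one phase at a time.

\subsection{Preliminaries}
Markov's inequality, applied to the stopped process, gives for every wealth process
\begin{equation}\label{early}
\PP(H(X)\le t)\le\big(X_0\,\CE_r(t)\big)^r,\qquad0<r<1 .
\end{equation}
If $q$ and $q+\varepsilon$ lie in $(0,1)$, then $\E^{(q)}(M^{(q)}_T)^\varepsilon\le\CE_{q+\varepsilon}(T)^{q+\varepsilon}/\CE_q(T)^q$. Using small $\varepsilon$ of both signs, we obtain
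\begin{equation}\label{conc}
T^{-1}\log M_T^{(q)}\to\Lambda'(q)\quad\text{in }\PP^{(q)}\text{--probability},\qquad0<q<1 .
\end{equation}

For a stopping time $\vs\le T$, let $G_\vs$ be the essential supremum of $\E_\vs U(X_T)$ over acceptable processes on $[\vs,T]$ with $X_\vs=1$. Strategies can be pasted on events of $\FF_\vs$. Hence $G_\vs$ is an increasing limit of such conditional expectations, and $G_\vs=G_{\vs'}$ on $\{\vs=\vs'\}$. Since one may wait, $G_\vs\ge\E_\vs G_{\vs'}$ whenever $\vs\le\vs'$. Suppose that $X$ is acceptable, $X_0<1$ and $\vs\le H(X)\wedge T$. Waiting until $H(X)$ and then copying $X$ shows that
\begin{equation}\label{copy}
\E_\vs U(X_T)\le G_\vs+\E_\vs\big[U(X_{H(X)\wedge T})-U(1)\big]\le G_\vs .
\end{equation}

Fix $h\in C^2(0,\infty)$ with $h'>0$, $h(z)=\log z$ for $z\le2$ and $h(z)=z^\beta/\beta$ for $z\ge3$. Put
\[
\tilde U=U\circ h^{-1},\qquad\Gamma_\vs=(Y_T-Y_\vs)^+,\qquad\Phi(\vs)=\tilde U(\Gamma_\vs),\qquad B=T^{p/\beta-1}.
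\]
For large $y$ we have $\tilde U'(y)=(\beta y)^{p/\beta-1}$. The next result, proved in the appendix, says that a unit of delay in reaching the limit costs about $B$.

\begin{proposition}\label{pr:G}
If $p>0$, then $G_\vs\le CBT$ for all $\vs\le T$. For any $p$, let $S=aT$ with $a<1$ fixed, and let $\zeta,\vs,\vs'$ be stopping times with $\zeta\le\vs\le S$ and $\zeta\le\vs'\le S$. Then
\begin{gather}
|G_\vs|\le CBT,\qquad|G_\vs-\E_\vs\Phi(\vs)|\le CB\log T,\label{G1}\\
\E_\zeta[G_\vs-G_{\vs'}]\le B\big(C\log T+C\,\E_\zeta(\vs'-\vs)^+-\delta\,\E_\zeta(\vs-\vs')^+\big).\label{G2}
\end{gather}
Moreover $\Phi(\vs)-\Phi(\vs')=\Theta\,(\Gamma_\vs-\Gamma_{\vs'})$, where $\Theta$ is a value of $\tilde U'$ between $\Gamma_\vs$ and $\Gamma_{\vs'}$, and $\|\Theta\|_{L^j}\le C_jB$ for all $j<\infty$.
\end{proposition}

We have no concavity or differentiability of $V$ at our disposal. To compare different initial capitals, we let one investor simulate the other on a shifted Brownian path. This is a coupling by change of measure, in the spirit of \cite{ATW}. Under Assumption \ref{as:factor}(a), every exposure satisfies $v\cdot\nu=v\cdot\theta$.

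\begin{lemma}\label{le:shift}
Let Assumption \ref{as:factor}(a) hold. Let $t_0\ge0$, let $\varepsilon$ be bounded and $\FF_{t_0}$--measurable, and let $\zeta\le T$ be a stopping time. Put $\eta=\varepsilon\nu\one_{(t_0,\zeta]}$ and $D=\EE(\int\eta\cdot dW)_T$. There is an adapted map $\TT$ of path space that sends $\PP$ to $D\cdot\PP$ and satisfies
\[
W\circ\TT=W+\int_0^\cdot\eta\circ\TT\,dt .
\]
It leaves the market coefficients unchanged. If $X$ is a wealth process with exposure $v$, then $\big(X\exp(-\int_0^\cdot v\cdot\eta\,dt)\big)\circ\TT$ is a wealth process with exposure $v\circ\TT$.
\end{lemma}

\begin{proof}
Choose versions adapted to the raw filtration. Shifting $W^1$ after $t_0$ does not affect $\varepsilon,\nu,\mu,\sigma$. Put
\[
\omega^+=\omega+\int_0^\cdot\varepsilon\nu\one_{(t_0,T]}\,dt,\qquad\TT\omega=\omega+\int_0^\cdot\varepsilon\nu\one_{(t_0,\zeta(\omega^+)]}\,dt .
\]
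These paths agree up to $\zeta(\omega^+)$, so $\zeta(\TT\omega)=\zeta(\omega^+)$ by Galmarino's test. This gives the formula for $W\circ\TT$. The same argument gives $\TT(\omega-\int_0^\cdot\eta(\omega)dt)=\omega$. By Girsanov's theorem $W-\int\eta\,dt$ is a Brownian motion under $D\cdot\PP$, so $\TT$ sends $\PP$ to $D\cdot\PP$. The last claim follows on substituting $W\circ\TT$ in the formula for $\log X$.
\end{proof}

\subsection{The Merton phase}

\begin{lemma}\label{le:stable}
Let $0\ne q<1$. Suppose that a family of wealth processes, with fixed or varying horizons, satisfies $\E X_T^q/(X_0\CE_q(T))^q\to1$. Then $\int_0^T|v-v^{(q)}|^2dt\to0$ in $\PP^{(q)}$--probability.
\end{lemma}

\begin{proof}
We have $\E^{(q)}\Xi_T\le1$ and $\E^{(q)}\Xi_T^q\to1$. The convex function $z-1-(z^q-1)/q$ is positive except at $z=1$, so $\Xi_T\to1$ in probability. Call the integral $Q$. By \eqref{super},
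$\E^{(q)}[\Xi_T^{1/2}(e^{Q/8}-1)]\le1-\E^{(q)}\Xi_T^{1/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th:phase} and \ref{th:value} in the Merton phase]
Let $M=M^{(p)}$. Clearly $V(T,x)\le U(x\CE_p(T))$. The process $xM$ stopped at level one is acceptable.

If $p<0$, its expected utility is at least $U(x\CE_p(T))+U(1)$. The second term is negligible because $x\CE_p(T)\to0$.

If $p>0$, its expected utility is at least $U(x\CE_p(T))\,\PP^{(p)}(H(xM)>T)$. Since $1/M$ is a $\PP^{(p)}$--supermartingale,
\[
\PP^{(p)}(H(xM)\le T)\le e^{-\delta T}+\PP^{(p)}(xM_T\ge e^{-\delta T}).
\]
For small $\delta$ this tends to zero, by \eqref{conc} and $c>\Lambda'(p)$.

In both cases $V(T,x)\sim U(x\CE_p(T))$, and the same holds with $zx$ in place of $x$. This gives Theorem \ref{th:value}(a). Lemma \ref{le:stable} gives Theorem \ref{th:phase}(a).
\end{proof}

\subsection{The intermediate phase}
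Here $0<q<p$ and $\Lambda'(q)=c$. Put $A=(x\CE_q(T))^q$.

\begin{proof}[Proof of Theorem \ref{th:phase}(b)]
We bound $V$ from below by a change of measure, as in \cite{Ph}. Let $M=M^{(q)}$ and stop $xM$ at level one. By \eqref{conc}, $T^{-1}\log(xM_T)\to0$ under $\PP^{(q)}$. Hence
\begin{equation}\label{lower}
pV(T,x)\ge A\,\E^{(q)}\big[(xM_T\wedge1)^p(xM_T)^{-q}\big]\ge Ae^{-o(T)} .
\end{equation}
Fix $k\in(0,1]$. Let $\vs_k$ be the minimum of $T$ and the time at which $X$ reaches $k$. If $X$ reaches $k$, its conditional expected utility at that time is at most $CBT$, by \eqref{copy} and Proposition \ref{pr:G}. Otherwise $X_T^p\le X_T^q$. Thus, for $F\in\FF_{\vs_k}$,
\begin{equation}\label{dom}
\E[U(X_T);F]\le C_kBT\,\E[X_{\vs_k}^q;F],\qquad\PP^*(F)\le e^{o(T)}A^{-1}\E[X_{\vs_k}^q;F].
\end{equation}
The first inequality holds for every acceptable process started below $k$. The second uses \eqref{lower}.

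Take $k=1$ and apply \eqref{super}, with $r=q$, to $X$ stopped at $\vs_1$. For each $\varepsilon>0$ we get
\[
\PP^*\Big(\int_0^{\vs_1}|v-v^{(q)}|^2dt>\varepsilon T\Big)\le e^{-q(1-q)\varepsilon T/2+o(T)} .
\]
For $a<1$, \eqref{early} and \eqref{dom} give $\PP^*(H\le aT)\le e^{-(1-a)\Lambda(q)T+o(T)}$. Since $\Lambda(q)\ge qg>0$, both bounds tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:value}(a) in the intermediate phase]
We show that
\begin{equation}\label{ratio}
V(T,e^Rx)/V(T,x)\to e^{qR}\qquad\text{for every }R\in\R .
\end{equation}
It suffices to bound the lower limit from below, since the two capitals can be interchanged. Let $X$ be nearly optimal. We have
\[
X_{\vs_k}^q=x^q\,\EE\Big(q\int v\cdot dW\Big)_{\vs_k}\exp\int_0^{\vs_k}\Big(q\,v\cdot\theta-\frac{q(1-q)}2|v|^2\Big)dt .
\]
By \eqref{dom}, the last integral exceeds $\Lambda(q)T/2$ with $\PP^*$--probability tending to one. Put $s=\Lambda(q)T/(2q)$ and $I=s^{-1}\int_0^\cdot v\cdot\theta\,dt$. On this event $I_{\vs_k}>1$ and $\int_0^{\vs_k}|v|^2dt\le CT$. The latter bound gives $I>-L$ on $[0,\vs_k]$, with a constant $L$ that does not depend on $k$.

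Choose $k=e^{-(L+1)|R|}$. Let $\zeta$ be the minimum of $\vs_k$ and the exit time of $I$ from $(-L,1)$. Then $\PP^*(I_\zeta=1)\to1$. Start with capital $e^Rx$ and use the exposure $v$, but switch to the bond at $\zeta$ if $I_\zeta\ne1$. Apply Lemma \ref{le:shift} to this process, with $t_0=0$ and $\varepsilon=R/s$. Before composition with $\TT$, the resulting process equals $Xe^{R(1-I)}\le1$ on $[0,\zeta]$. On $\{I_\zeta=1\}$ it equals $X$ afterwards. Its composition with $\TT$ is therefore acceptable. As $U\ge0$,
\begin{equation}\label{couple}
V(T,e^Rx)\ge\E[D\,U(X_T);I_\zeta=1]=(1-o(1))\,V(T,x)\,\E^*[D;I_\zeta=1].
\end{equation}

Put $Z=\int_0^\zeta(\nu\cdot dW-q\,v\cdot\theta\,dt)$. Then $\log D=qRI_\zeta+RZ/s+O(1/T)$. Apply Lemma \ref{le:shift} once more, now to $X$ stopped at $\vs_k$ and with an arbitrary constant $\varepsilon$. It produces a wealth process started at $x$, whose terminal $q$--th moment is at most $A$. This says that
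\[
\E\big[X_{\vs_k}^qe^{\varepsilon Z}\big]\le Ae^{C\varepsilon^2T}.
\]
With small $\varepsilon$ of both signs, \eqref{dom} gives $Z/T\to0$ in $\PP^*$--probability. Hence $D\to e^{qR}$ in $\PP^*$--probability, and \eqref{couple} yields the required lower bound.
\end{proof}

\subsection{The Kelly phase}\label{ss:kelly}
Until the last proof of this subsection we assume only $c<g$. Fix $a\in(c/g,1)$ and put $S=aT$. For a wealth process with $X_0<1$, not necessarily acceptable, define
\[
\vs(X)=H(X)\wedge S,\qquad J(X)=\E G_{\vs(X)},\qquad\JJ(z)=\sup\{J(X):X_0=z\}.
\]
Both $J$ and $\JJ$ are monotone. We need three facts about hitting times. First, \eqref{early} with small $r$ gives
\begin{equation}\label{t1}
\PP(H(X)\le a'T)\le e^{-\delta T}\qquad\text{if }a'<c/g\text{ and }X_0\le xe^{o(T)}.
\end{equation}
Second,
\begin{equation}\label{t2}
\PP(xN_{a'T}\le e^{\delta T})\le2e^{-\delta T}\qquad\text{if }a'>c/g .
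\end{equation}
Indeed, choose $r<0$ with $a'\Lambda(r)/r>c$, and let $M$ be the $r$--optimizer for the horizon $a'T$. For small $\delta$, Markov's inequality bounds both $\PP(xM_{a'T}\le e^{2\delta T})$ and $\PP(M_{a'T}/N_{a'T}\ge e^{\delta T})$ by $e^{-\delta T}$. In particular $H(xN)/T\to c/g$ in probability.

Third, the Kelly portfolio is never far behind. Let $\zeta\le\vs=\vs(X)$, and let $X'$ have exposure $\theta$ after $\zeta$. Let $\vs'$ be the minimum of $S$ and the first time from $\zeta$ on at which $X'\ge1$. Then
\begin{equation}\label{t3}
\E_\zeta(\vs'-\vs)^+\le CX_\zeta/X'_\zeta .
\end{equation}
To see this, note that $X_\vs=1$ on $\{\vs<\vs'\}$, and that $\log X'$ has drift at least $\underline\theta^2/2$. On that event, therefore, $\E_\vs(\vs'-\vs)\le C\log(X_\vs/X'_\vs)\le CX_\vs/X'_\vs$. Now use that $X/X'$ is a supermartingale after $\zeta$.

Call a family of wealth processes \emph{competitive} if $\log(X_0/x)$ is bounded and $J(X)\ge J(xN)-O(B\log T)$. By \eqref{G2} and \eqref{t3}, the family $zxN$ is competitive whenever $\log z$ is bounded. Write $Q=\int_0^\cdot|v-\theta|^2dt$.

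\begin{lemma}\label{le:comp}
Every competitive family satisfies \eqref{kelly}.
\end{lemma}

\begin{proof}
Let $\vs=\vs(X)$ and $\vs'=\vs(xN)$. By \eqref{t3}, $\E(\vs'-\vs)^+\le C$. Then \eqref{G2} gives $\E(\vs-\vs')^+\le C\log T$. With \eqref{t2}, it follows that $\PP(H(X)>S)\le C(\log T)/T$ and that $\PP(H(xN)>S)$ is exponentially small.

It remains to bound $Q_\vs$ on $\{H(X)\le S\}$. We have $\log(X_0N/X)\ge Q/4-Z$, where $Z$ is the supremum of $\int_0^\cdot(v-\theta)\cdot dW-Q/4$. The exponential martingale inequality gives $\PP(Z>z)\le e^{-z/2}$. Hence
\[
\E[Q_\vs;H(X)\le S]\le C+4\E\log^+(xN_\vs)\le C+4\E|\log N_{\vs\vee\vs'}-\log N_{\vs'}|\le C\log T.\qedhere
\]
\end{proof}

Proposition \ref{pr:G} has errors of order $B\log T$, which exceed the value of doubling the capital. The coupling removes them. Under Assumption \ref{as:factor}, put
\begin{equation}\label{chi}
\chi=\frac{\bar\lambda}g\Big(\beta\bar\lambda\Big(1-\frac cg\Big)\Big)^{p/\beta-1}.
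\end{equation}

\begin{proposition}\label{pr:price}
Let Assumption \ref{as:factor} hold, and let $t_0=a_0T$ with $0<a_0<c/g$. Let $X$ be competitive, and let $X^0$ be wealth processes with $|\log(X^0/X)|\le L$ on $[0,t_0]$, for a constant $L$. Put $R=\log(X^0_{t_0}/X_{t_0})$. Then
\[
\JJ(X_0^0)\ge J(X)+\chi B\,\E R-o(B).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the coupling.} Put $s=\sqrt T$, $t_1=t_0+2s/\underline\theta^2$ and $\vs=\vs(X)$. Define
\[
I_t=\frac1s\int_{t_0}^{t\vee t_0}v\cdot\theta\,dt',\qquad D_t=\EE\Big(\frac Rs\int_{t_0}^{\cdot\vee t_0}\nu\cdot dW\Big)_t .
\]
Let $\zeta$ be the minimum of $\vs$, $t_1$, and the first time at which $I=1$, $Q=\sqrt s$ or $|D-1|=s^{-1/4}$. From now on write $D=D_\zeta$. On $[t_0,\zeta]$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{I}
\Big|I_t-\frac1s\int_{t_0}^t|\theta|^2dt'\Big|\le Cs^{-1/4}.
\end{equation}
So $I$ reaches one before $t_1$ unless another condition intervenes. Also $\|\sup_{t\le t_1}|D_t-1|\|_{L^j}\le C_j/\sqrt s$. Together with \eqref{t1} and Lemma \ref{le:comp}, this gives $\PP(I_\zeta\ne1)\le C(\log T)/\sqrt s$.

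Let $X'$ equal $X^0$ up to $t_0\wedge\zeta$, and $Xe^{R(1-I)}$ on $[t_0,\zeta]$. After $\zeta$, let it equal $X$ if $I_\zeta=1$, and let it have exposure $\theta$ otherwise. By Lemma \ref{le:shift} with $\varepsilon=R/s$, $X'\circ\TT$ is a wealth process started at $X_0^0$. Let $\vs'$ be the minimum of $S$ and the first time from $\zeta$ on at which $X'\ge1$. Composition with $\TT$ turns an acceptable continuation from $\vs'$ into one from $\vs'\circ\TT$, and $D$ is $\FF_\zeta$--measurable. Therefore
\[
\JJ(X_0^0)\ge\E G_{\vs'\circ\TT}\ge\E[DG_{\vs'}].
\]
If $I_\zeta=1$, then $\vs'=\vs$. Otherwise $X'_\zeta\ge e^{-2L}X_\zeta$, so \eqref{t3} and \eqref{G2} give $\E_\zeta[G_\vs-G_{\vs'}]\le CB\log T$. It follows that
\begin{equation}\label{step1}
\JJ(X_0^0)\ge J(X)+\E[(D-1)G_\vs]-o(B).
\end{equation}

\emph{Step 2: replacing $X$ by the Kelly portfolio.} Let $\hat\vs$ be the minimum of $S$ and the first time from $t_1$ on at which $xN\ge1$. By Lemma \ref{le:comp} and \eqref{t1}, $\E|\vs-\hat\vs|\le C\log T$. Hence \eqref{G1} and \eqref{G2} give $\E\big|\E_\zeta[G_\vs-\Phi(\hat\vs)]\big|\le CB\log T$. Since $|D-1|\le s^{-1/4}$,
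\begin{equation}\label{step2}
\E[(D-1)G_\vs]=\E[(D-1)\Phi(\hat\vs)]+o(B).
\end{equation}

\emph{Step 3: the main term.} Write $\theta=(\theta^1,\theta^2)$ and put $\xi=\int_{t_0}^{t_1}\theta^1\cdot dW^1$. Define $\check\vs$ like $\hat\vs$, with $xNe^{-\xi}$ in place of $xN$. The variable $\Phi(\check\vs)$ does not involve the increments of $W^1$ on $[t_0,t_1]$. It is thus invariant under $\TT$, and $\E[(D-1)\Phi(\check\vs)]=0$. We claim that
\begin{equation}\label{lin}
\frac{\Phi(\hat\vs)-\Phi(\check\vs)-\chi B\xi}{B\sqrt s}\quad\text{is bounded in }L^{3/2}\text{ and tends to zero in probability.}
\end{equation}

The process $\log N$ has drift bounded below and bounded volatility. From the earlier of the two times, the later one occurs at the latest when $\log N$ has risen by $|\xi|$. Hence $\|\check\vs-\hat\vs\|_{L^2}\le C(1+\|\xi\|_{L^2})\le C\sqrt s$. The same bound then holds for $Y_{\check\vs}-Y_{\hat\vs}$, and the bound on $\Theta$ in Proposition \ref{pr:G} gives boundedness in $L^{3/2}$.

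By \eqref{t1} and \eqref{t2}, both $\hat\vs/T$ and $\check\vs/T$ tend to $c/g$. So, with probability tending to one, $\log N_{\check\vs}-\log N_{\hat\vs}=\xi$. By Assumption \ref{as:factor}(b) and a union bound over integer times, with probability tending to one,
\[
\Big|\int_t^{t'}\phi\Big|\le T^{1/20}(1+t'-t)^{1/2}\qquad\text{for all }0\le t\le t'\le T .
\]
Stochastic integrals of bounded processes between $\hat\vs$ and $\check\vs$ have $L^2$--norm $O(s^{1/4})$. As $\sqrt s=T^{1/4}$, we conclude that
\[
\xi=g(\check\vs-\hat\vs)+o_\PP(\sqrt s),\qquad Y_{\check\vs}-Y_{\hat\vs}=\bar\lambda(\check\vs-\hat\vs)+o_\PP(\sqrt s).
\]
Likewise $\Gamma_{\hat\vs}/T$ and $\Gamma_{\check\vs}/T$ tend to $\bar\lambda(1-c/g)$, so $\Theta/B\to\chi g/\bar\lambda$. This proves \eqref{lin}.

Since $\sqrt s\,(D-1)$ is bounded in every $L^j$, \eqref{lin} gives $\E[(D-1)\Phi(\hat\vs)]=\chi B\,\E[D\xi]+o(B)$. By Girsanov's theorem and \eqref{I},
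\[
\E[D\xi]=\E\Big[D\,\frac Rs\int_{t_0}^{\zeta\vee t_0}|\theta|^2dt\Big]=\E R+o(1).
\]
Combine this with \eqref{step1} and \eqref{step2}.
\end{proof}

\begin{corollary}\label{co:log}
Let Assumption \ref{as:factor} hold and $c<g$.
\begin{itemize}
\item[(i)] $\JJ(zx)=\JJ(x)+\chi B\log z+o(B)$, uniformly for $z$ in compact subsets of $(0,\infty)$.
\item[(ii)] Let $\log(X_0/x)$ be bounded, $J(X)\ge\JJ(X_0)-o(B)$ and $0<a_0<c/g$. Then $Q_{a_0T}$ and $\sup_{t\le a_0T}|\log(X_0N_t/X_t)|$ tend to zero in probability.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), take $X$ within $o(B)$ of the supremum at one of the two capitals. It is competitive. Let $X^0$ be the multiple of $X$ that starts at the other capital. Apply Proposition \ref{pr:price}, and then interchange the capitals.

For (ii), let $\vs_0$ be the minimum of $t_0=a_0T$ and the first time at which $|\log(X_0N/X)|=1$. Let $X^0$ equal $X_0N$ until $\vs_0$, and give it exposure $v$ afterwards. Then $\E R=\frac12\E Q_{\vs_0}$, and Proposition \ref{pr:price} forces $\E Q_{\vs_0}\to0$. Hence $\log(X_0N/X)\to0$ uniformly on $[0,\vs_0]$ in probability, and so $\PP(\vs_0<t_0)\to0$.
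\end{proof}

\begin{proof}[Proof of Theorems \ref{th:phase} and \ref{th:value} in the Kelly phase]
In this phase there is $r<0$ with $r\le p$ and $\Lambda(r)/r>c$. Choose $a<1$ with $a\Lambda(r)/r>c$. Then $c/g<a$. We claim that
\begin{equation}\label{reduce}
\JJ\big((1-1/T)x\big)-e^{-\delta T}\le V(T,x)\le\JJ(x).
\end{equation}
The upper bound follows from \eqref{copy}.

For the lower bound, let $X$ be any wealth process started at $(1-1/T)x$. Let $M$ be the $r$--optimizer for the horizon $S$, and hold $X'=X+xM/T$. If $X'$ reaches one by time $S$, continue almost optimally from there. Otherwise switch to the bond at $S$. In the second case $xM_S/T<1$. Since $U(z)\ge-Cz^r$ on $(0,1]$ and $|G_S|\le CBT$, we obtain
\[
V(T,x)\ge J(X')-T^C\,\E(xM_S/T)^r\ge J(X)-e^{-\delta T}.
\]
This proves \eqref{reduce}. In particular $|V(T,x)|\le CBT$.

Now let $X$ be nearly optimal. By \eqref{copy} and \eqref{reduce},
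\[
J(X)\ge V(T,x)-o(B)\ge\JJ\big((1-1/T)x\big)-o(B).
\]
So $X$ is competitive, and Lemma \ref{le:comp} gives Theorem \ref{th:phase}(c).

Under Assumption \ref{as:factor}, Corollary \ref{co:log}(i) improves the last bound to $J(X)\ge\JJ(x)-o(B)$. Part (ii) then gives Theorem \ref{th:value}(b). Finally, \eqref{reduce} also holds at $zx$. Thus $V(T,zx)=V(T,x)+\chi B\log z+o(B)$, which gives Theorem \ref{th:value}(a).
\end{proof}

\section{Constant Market Coefficients}\label{sec:BS}

In this section $n=m$, and $\mu\ne0$ and $\sigma$ are constant. Then
\[
g=\tfrac12|\theta|^2,\qquad v^{(q)}=\frac\theta{1-q},\qquad\CE_q(T)=e^{gT/(1-q)},\qquad\Lambda(q)=\frac{gq}{1-q}.
\]
Assumption \ref{as:factor} holds with $\nu=\theta$ and $\bar\lambda=\lambda$. On $\FF_t$, the measure $\PP^{(q)}$ is equivalent to $\PP$ and does not depend on $T\ge t$.

\subsection{The initial portfolio}

\begin{theorem}\label{th:BS}
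In the Black--Scholes market, let $X$ be nearly optimal. For each fixed $t$ we have $\int_0^t|v-\theta/\gamma^*|^2dt'\to0$ in $\PP$--probability, where
\[
\gamma^*=\begin{cases}1,&c<g/\gamma,\\ \gamma,&c>g/\gamma\end{cases}\quad\text{if }\gamma>1,\qquad
\gamma^*=\begin{cases}1,&c<g,\\ \sqrt{g/c},&g<c<g/\gamma^2,\\ \gamma,&c>g/\gamma^2\end{cases}\quad\text{if }\gamma<1 .
\]
\end{theorem}

\begin{proof}
Theorems \ref{th:phase}(a) and \ref{th:value}(b) cover all cases but the intermediate one, where $1-q=\sqrt{g/c}$. Put $\varphi(z)=V(T-t,zx)/V(T-t,x)$. By \eqref{ratio} and monotonicity, $\varphi(z)\to z^q$ uniformly on bounded sets.

We also have $\varphi(z)\le Cz^p$ for $1\le z<1/x$. Indeed, \eqref{ratio} holds along every sequence whose rate lies in the intermediate phase, always with an exponent below $p$. By a subsequence argument, there is $\delta>0$ such that $\varphi(ez)\le e^p\varphi(z)$ for all $1\le z\le e^{\delta T}$. This gives the bound in that range. For larger $z$, \eqref{lower} and the first inequality in \eqref{dom} give $\varphi(z)\le e^{o(T)}z^q\le z^p$.

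Hold $xM^{(q)}$ until time $t$, switching to the bond for good if it reaches one. Otherwise continue almost optimally at $t$. By monotonicity of $V$, a countable grid of wealth levels suffices for this continuation. Fatou's lemma gives
\[
\liminf V(T,x)/V(T-t,x)\ge\CE_q(t)^q .
\]
On the other hand $\PP^*(H\le t)\to0$. Conditioning on the path up to $t$ yields
\[
(1-o(1))V(T,x)\le V(T-t,x)\,\E[\varphi(X_t/x);H>t].
\]
The moments $\E(X_t/x)^r$ are bounded for $p<r<1$. So the last expectation is at most $\E(X_t/x)^q+o(1)$, and therefore $\E(X_t/x)^q\to\CE_q(t)^q$. Apply Lemma \ref{le:stable} with the fixed horizon $t$.
\end{proof}

In the intermediate phase the limiting portfolio volatility is $\sqrt{2c}$. It depends neither on the risk aversion nor on the Sharpe ratio.

\subsection{A three--fund separation at the critical horizon}
Let $\gamma>1$ and $M=M^{(p)}$. At the jump $c=g/\gamma$, the constant \eqref{chi} is $\chi=(\lambda/g)(\beta\lambda|p|/\gamma)^{p/\beta-1}$.

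\begin{theorem}\label{th:three}
In the Black--Scholes market with $\gamma>1$, fix $y\in\R$ and let
\[
\log K=\frac{gT}\gamma-\Big(\frac1\beta+\frac1{\gamma-1}\Big)\log T-y+o(1).
\]
Let $w\in(0,1)$ be the solution of
\[
\frac w{(1-w)^\gamma}=\chi\,e^{(\gamma-1)y}.
\]
If $X$ is nearly optimal, then
\[
X/x\longrightarrow wN+(1-w)M,\qquad v\longrightarrow\frac{wN+(1-w)M/\gamma}{wN+(1-w)M}\,\theta
\]
in $\PP$--probability, uniformly and in $L^2(dt)$ respectively, on each bounded interval. Moreover $X_T/(xM_T)\to1-w$ in $\PP^{(p)}$--probability.
\end{theorem}

Thus the investor initially buys and holds a Kelly fund and a Merton fund, each of which is rebalanced against the third fund, the bond. The Kelly share $w$ increases from zero to one as $y$ runs through $\R$.

\begin{proof}
Put $A=(x\CE_p(T))^p$, so that $A\sim Be^{py}$. The number $w$ is the unique maximizer on $(0,1)$ of the strictly concave function
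\[
\Psi(z)=\chi\log z+e^{py}(1-z)^p/p .
\]
Since $c=g/\gamma<g$, we may use the notation of Section \ref{ss:kelly} and Corollary \ref{co:log}.

\emph{Lower bound.} Take a wealth process within $o(B)$ of the supremum $\JJ((w-1/T)x)$, and add $xN/T+(1-w)xM$ to it. If the sum reaches one by time $S$, continue almost optimally from there. Otherwise keep holding it, and switch to the bond if it reaches one later. By \eqref{t2}, the second case has exponentially small probability. In that case terminal utility is at least $U(1)+U((1-w)xM_T)$. As $U$ and $G$ are negative, Corollary \ref{co:log}(i) gives
\begin{equation}\label{low3}
V(T,x)\ge\JJ(x)+B\Psi(w)-o(B).
\end{equation}
In particular $|V(T,x)|\le CBT$, so a nearly optimal $X$ satisfies $\E U(X_T)\ge V(T,x)-o(B)$.

\emph{Splitting the wealth.} Let $\bar X$ be $X$ stopped at $H=H(X)$, and put $\Xi=\bar X_T/(xM_T)$. Let $t_0=T/(2\gamma)$ and
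\[
F=\{\theta\cdot W_{t_0}\le-g|p|t_0/\gamma\}.
\]
The density process of $\PP^{(p)}$ is $M/N$, and under $\PP^{(p)}$ the process $\theta\cdot W$ has drift $-2g|p|/\gamma$. Hence $\PP(F)\le e^{-\delta T}$ and $\PP^{(p)}(F)\to1$.

By completeness, $\bar X=X^1+X^2$, where $X^1$ and $X^2$ replicate the bounded claims $\bar X_T\one_{F^c}$ and $\bar X_T\one_F$. We have $X^1=\bar X\one_{F^c}$ from $t_0$ on, and
\[
X_t^2=xM_t\,\E_t^{(p)}[\Xi\one_F].
\]
Put $w'=X_0^1/x=1-\E^{(p)}[\Xi\one_F]$, and let $X'=X^1+xN/T$. This is a wealth process, and $\vs(X')\le\vs(X)$ outside $F\cup\{H<t_0\}$. By \eqref{t1}, that event has exponentially small probability. Comparing both times with their minimum and using $|G|\le CBT$, we get $J(X)\le J(X')+o(B)$.

\emph{Upper bound.} The integrand $U(\bar X_T)-U(1)$ in \eqref{copy} is nonpositive, so we may restrict it to $F$. This gives
\begin{equation}\label{up3}
\E U(X_T)\le J(X')+\frac Ap\,\E^{(p)}[\Xi^p;F]+o(B).
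\end{equation}
For every $\varepsilon>0$, Corollary \ref{co:log}(i) and Jensen's inequality give
\begin{gather*}
J(X')\le\JJ(X'_0)\le\JJ(x)+\chi B\log(w'\vee\varepsilon)+o(B),\\
\E^{(p)}[\Xi^p;F]\ge\PP^{(p)}(F)^\gamma(1-w')^p .
\end{gather*}
The function $\Psi$ tends to $-\infty$ at both ends of $(0,1)$. Comparing \eqref{low3} and \eqref{up3} therefore gives $w'\to w$. It also shows that these bounds are asymptotically attained:
\[
J(X')\ge\JJ(X_0')-o(B),\qquad\E^{(p)}[\Xi^p;F]\to(1-w)^p .
\]

\emph{Convergence.} By Corollary \ref{co:log}(ii), $X^1/x\to wN$ uniformly on bounded intervals in probability. Since $\E^{(p)}[\Xi\one_F]\to1-w$, strict convexity of $z^p$ gives $\Xi\to1-w$ in $\PP^{(p)}$--probability, as in Lemma \ref{le:stable}. Convergence of the means then gives $\Xi\one_F\to1-w$ in $L^1(\PP^{(p)})$. By Doob's inequality, $X^2/x\to(1-w)M$ uniformly on bounded intervals, in $\PP^{(p)}$--probability and hence in $\PP$--probability. With \eqref{t1}, this proves the convergence of $X/x$.

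The continuous local martingale $(X/x-wN-(1-w)M)/N$ thus tends to zero uniformly on bounded intervals. So does its quadratic variation, which gives the convergence of $v$. Finally, $T^{-1}\log M_T\to g/\gamma^2<c$ under $\PP^{(p)}$. Hence $\bar X_T=xM_T\Xi\to0$, and $X_T=\bar X_T$ with $\PP^{(p)}$--probability tending to one.
\end{proof}

\section{An example: a cash limit on Value at Risk}\label{sec:ex}

\begin{corollary}\label{co:risk}
Consider the Black--Scholes market with zero interest and a constant VaR limit $K$, where $z_\alpha>|\theta|\sqrt\tau$. Let $\gamma>1$ and $0<c<g/\gamma$. Every nearly optimal family has the following properties.
\begin{itemize}
\item[(i)] On bounded intervals, its exposure converges to $\gamma$ times the unconstrained optimal exposure.
\item[(ii)] For $0<z<1$, $\liminf\PP(\min_{t\le T}X_t\le zX_0)\ge z$. Without the limit, this probability is at most $z^{2\gamma-1}$.
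\item[(iii)] It multiplies its capital by $K$ in time $(1+o_\PP(1))(\log K)/g$. The unconstrained investor needs $\gamma^2/(2\gamma-1)$ times as long.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is Theorem \ref{th:BS}. By Theorem \ref{th:value}(b), $X/(xN)\to1$ uniformly on $[0,a_0T]$ in probability. Since $1/N$ is a continuous martingale tending to zero, $\PP(\inf_tN_t\le z)=z$. This gives the first half of (ii), and Theorem \ref{th:phase}(c) gives the first half of (iii). The other halves hold because $\log M^{(p)}$ is a Brownian motion with drift $g(2\gamma-1)/\gamma^2$ and variance rate $2g/\gamma^2$.
\end{proof}

For $\gamma=3$, the limit asymptotically triples the initial stock position. The probability that the capital is halved at some time rises from at most $1/32$ to at least $1/2$. For $\gamma=1/2$ the effect is the opposite. By Theorem \ref{th:BS}, the initial volatility falls continuously from $2|\theta|$ to $|\theta|$ as $c$ decreases from $4g$ to $g$.

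\section{Conclusions}

In the regime $\log K\sim cT$, a limit that tightens with size leaves the effective risk aversion of a small institution unchanged or moves it towards one. It restrains bold investors, and it can make cautious ones trade like Kelly investors. For the latter, it speeds up the growth that a too--big--to--fail rule is meant to discourage.

We have not proved that exact optimizers exist; the results apply to them whenever they do. With random coefficients, the strategies in the Merton and intermediate phases are identified only under utility--weighted probabilities. The critical window in incomplete markets, and the two phase boundaries for $\gamma<1$, are not treated here.

\appendix
\section{Trading above the limit}

For $z>1$, let $\bar v_t(z)$ be the positive root $s$ of
\[
\psi(s)-\kappa|\theta_t|s=-\log(1-z^{-\beta}),
\]
and put $\bar v_t(z)=\infty$ for $z\le1$. Every exposure allowed by \eqref{limit} at wealth $z$ has $|v|\le\bar v_t(z)$. Conversely, $s\theta_t/|\theta_t|$ is allowed for every finite $s\in[0,\bar v_t(z)]$. By Assumption \ref{as:risk}, $\bar v_t$ is locally Lipschitz on $(1,\infty)$, tends to infinity as $z\downarrow1$, and satisfies
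\begin{equation}\label{cap}
z^\beta\bar v_t(z)=|u_t^*|+O(z^{-\beta}),\qquad z\ge2 .
\end{equation}
All of this holds uniformly in $(t,\omega)$.

Put $\rho(y)=1/(1+y^+)$. Given a stopping time $\vs$, write $\|\cdot\|_j$ for the $L^j$--norm conditional on $\FF_\vs$. Suppose that an It\^o process $Z$ starts from a constant at $\vs$, and has drift at least $\delta$ and bounded volatility. The exponential martingale inequality then gives
\begin{equation}\label{rho}
\|\rho(Z_{\vs+t})\|_j\le C_j/(1+t).
\end{equation}

\begin{lemma}\label{le:above}
Let $\vs\le T$. For a wealth process on $[\vs,T]$ with $X_\vs=1$, put $\Delta_t=h(X_t)-(Y_t-Y_\vs)$.
\begin{itemize}
\item[(i)] If $X$ is acceptable, then $\|\Delta_T^+\|_j\le C_j\log T$ for every integer $j\ge1$.
\item[(ii)] There is an acceptable $\hat X>1/2$ for which $\|\Delta_T\|_j\le C_j\log T$ for every $j\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
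(i) Write $dh(X)=b\,dt+u\cdot dW$. We claim that
\begin{equation}\label{drift}
b\le\lambda-\delta|u-u^*|^2+C\rho(h(X)).
\end{equation}
For $X\le2$ we have $u=v$ and $b=v\cdot\theta-|v|^2/2$, so \eqref{drift} holds. For $2\le X\le3$ it holds because $u$ and $b$ are bounded. For $X\ge3$ we have $u=X^\beta v$ and $b=u\cdot\theta-\frac12(1-\beta)X^{-\beta}|u|^2\le u\cdot\theta$. Then \eqref{drift} follows from \eqref{cap} and the identity
\[
(u-u^*)\cdot\theta=\frac{|\theta|}{2|u^*|}\big(|u|^2-|u^*|^2-|u-u^*|^2\big).
\]

Let $\varphi(d)=(\log(1+e^{\delta d/j}))^j$, with $\delta$ from \eqref{drift}. Then
\[
\varphi'>0,\qquad\varphi''\le\delta\varphi',\qquad\varphi'(d)(1+d^-)\le C(1+\varphi(d))^{1-1/j}.
\]
Also $\rho(h(X_t))\le\rho(Y_t-Y_\vs)(1+\Delta_t^-)$. By It\^o's formula and \eqref{drift}, the drift of $\varphi(\Delta)$ is at most $C\rho(Y_t-Y_\vs)(1+\varphi(\Delta_t))^{1-1/j}$.

Stop $\Delta$ at a localizing time before which it is bounded. Let $\mathsf m$ be the supremum over $t$ of the conditional mean of the stopped process $1+\varphi(\Delta_{\vs+t})$. H\"older's inequality and \eqref{rho} give $\mathsf m\le C+C\mathsf m^{1-1/j}\log T$. So $\mathsf m\le C(\log T)^j$, and Fatou's lemma gives (i).

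(ii) Put $z=\hat X-1/2$ and use the exposure
\[
v=\frac{z\,k}{\hat X}\,\frac\theta{|\theta|},\qquad k=\min\big\{\underline\theta,\ \hat X\,\bar v_t(\hat X)/z\big\}.
\]
The resulting equation for $z$ has locally Lipschitz coefficients and relative volatility $k\le\underline\theta$. It therefore has a positive global solution, and $\hat X$ is acceptable.

By \eqref{cap}, $k(1+z^\beta)$ is bounded above and away from zero. The process $Z=\log z+z^\beta/\beta$ has volatility $k(1+z^\beta)$ and drift at least $\frac12\underline\theta k(1+z^\beta)$. So \eqref{rho} applies to it, and $\rho(h(\hat X))\le C\rho(Z)$. For large $\hat X$ the exposure is $\bar v_t(\hat X)\theta/|\theta|$. Hence \eqref{cap} gives $|b-\lambda|+|u-u^*|\le C\rho(h(\hat X))$, a bound that is trivial for bounded $\hat X$. The Minkowski and Burkholder inequalities now give (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:G}]
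For $y\ge-\log2$, the quantities $|\tilde U(y)|$ and $\tilde U'(y)$ are comparable to $(1+y)^{p/\beta}$ and $(1+y)^{p/\beta-1}$ respectively. Every acceptable continuation satisfies $U(X_T)\le\tilde U(\Gamma_\vs+\Delta_T^+)$. For $p>0$, Lemma \ref{le:above}(i) thus gives $G_\vs\le CBT$.

Let $\vs\le S$. Then $\|\Gamma_\vs\|_j\le C_jT$, and $\delta T\le\Gamma_\vs\le CT$ outside an event of conditional probability at most $e^{-\delta T}$. Let $Z$ be any of the variables $\Gamma_\vs$, $\Gamma_\vs+\Delta_T^+$ and $h(\hat X_T)$. It is at least $-\log2$, and by Lemma \ref{le:above} it falls below $\delta T$ with conditional probability $O(T^{-j})$ for every $j$. Consequently
\[
\E_\vs(1+Z)^r\le C_rT^r\qquad\text{for every real }r .
\]
The values of $\tilde U'$ between two such variables therefore have $L^j$--norm at most $C_jB$. This gives the bound on $\Theta$. With the mean value theorem and Lemma \ref{le:above}, it also gives
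\[
\E_\vs U(X_T)\le\E_\vs\Phi(\vs)+CB\log T,\qquad\E_\vs U(\hat X_T)\ge\E_\vs\Phi(\vs)-CB\log T .
\]
Since $\E_\vs|\Phi(\vs)|\le CBT$, this proves \eqref{G1}.

Now let $\vs\le\vs'\le S$ and $d=\E_\vs(\vs'-\vs)$. Outside an event of exponentially small conditional probability, $\delta B\le\Theta\le CB$ and
\[
\Gamma_\vs-\Gamma_{\vs'}=\int_\vs^{\vs'}\lambda\,dt+\int_\vs^{\vs'}u^*\cdot dW .
\]
The last integral has conditional $L^1$--norm at most $C\sqrt d$. The exceptional event contributes $o(B)$, by the moment bounds above. Together with \eqref{G1}, this gives
\[
B(\delta d-C\log T)\le G_\vs-\E_\vs G_{\vs'}\le CB(d+\log T).
\]
For general $\vs,\vs'$, apply the lower bound to the pair $(\vs\wedge\vs',\vs)$ and the upper bound to the pair $(\vs\wedge\vs',\vs')$. Subtracting and conditioning on $\FF_\zeta$ gives \eqref{G2}.
\end{proof}

\end{document}
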